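# Online Energy Harvesting Over a Directed Acyclic Graph Without Feedback: An Almost Tight Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaze and Pillai gave a $(2+\delta)$-competitive online algorithm for sending a message across a directed acyclic graph (DAG) of energy harvesting nodes with orthogonal Gaussian links and unlimited batteries. It relies on a controller that sees every energy arrival. We determine, up to a subpolynomial factor, the cost of removing this controller, so that each node knows only the past arrivals at itself and at the nodes upstream of it.

There are DAGs with at most $n$ nodes and out-degree $2$ on which no such algorithm has a finite competitive ratio, even if every node may spend $n/2^{O(\sqrt{\log n})}$ times the energy it harvests. This holds for randomized algorithms, and with routes chosen in hindsight. For out-degree $\Delta$ the factor becomes $\Delta n/2^{O(\sqrt{\log n})}$. Conversely, for fixed $\delta$, a factor $O(\Delta n)$ restores the ratio $2+\delta$.

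The hard inputs are necessarily very long. If the optimal delay is known to be less than $H$ times the message size, a factor $O(\Delta\log(nH))$ suffices. This is optimal up to a constant for out-degree $2$ and $\log^3H\le n\le H$.

## I. Introduction

A node that lives on harvested energy must decide when to spend it. In a network, the right moment depends on what other nodes have harvested. We study this dependence for the *delay-minimization* problem, in which a source must deliver a message of given size to a destination as early as possible, under arbitrary energy arrivals.

For a single link, Vaze [2] gave a $2$-competitive online algorithm. Satpathi, Nagda and Vaze [3] proved that $2$ is optimal for a link that harvests at both ends. Vaze and Pillai [1] obtained the ratio $2+\delta$ on every DAG. Their algorithm waits until a max-flow computation certifies that enough energy has arrived, and then starts all nodes together. It therefore needs all arrivals to be reported to one place. Decentralized power control has been studied for stochastic arrivals, for example in [4], [5]. We know of no competitive analysis of it on general DAGs.

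The links of a DAG cannot carry the reports that [1] needs, since no information travels upstream. We call an algorithm *feedback-free* if each node acts only on the arrivals at itself and at its ancestors. Such an algorithm must waste energy, because a node cannot tell which of its $\Delta$ neighbours will be able to forward. Following the resource augmentation approach [6], we let each node spend $K$ times its harvest, and compare with an offline optimum that has no extra energy.

One might expect $K\approx\Delta$ to be enough, since it pays for using every outgoing edge. It is indeed enough if the nodes also hear a single "start" signal (Remark 1). We show that without this signal, the cost is larger by a factor of almost $n$.

Our contributions are as follows.

- On some DAGs with at most $n$ nodes and out-degree $2$, every randomized feedback-free algorithm with $K\le n/2^{O(\sqrt{\log n})}$ has an infinite competitive ratio (Theorem 3). For every $2\le\Delta\le n$, the same holds for out-degree $\Delta$ and $K\le\Delta n/2^{O(\sqrt{\log n})}$ (Theorem 4).
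- On every DAG, a deterministic feedback-free algorithm with $K=O(\Delta(n+1/\delta))$ is $(2+\delta)$-competitive (Theorem 1). The optimal factor is thus $n^{1-o(1)}$ for out-degree $2$, and $n^{2-o(1)}$ for unrestricted degree.
- If the optimal delay is known to be below $H$ times the message size, $K=O(\Delta\log(nH))$ suffices for fixed $\delta$ (Theorem 1). For fixed $K$, there is a network of out-degree $2$ on which the competitive ratio grows at least as a power of $H$ (Theorem 2).

The idea of the lower bound is to show each relay a sequence of upstream arrivals that all look alike. All but the last are decoys, which give nearly the same data to all relays. The last gives a different piece of data to each relay. A relay cannot recognize the last one, so it spends little energy on it. One such stage gives a bound of about $\sqrt n$, since with more decoys the decoys themselves carry the message. We get past $\sqrt n$ by connecting stages in series on nested time scales. Each stage throttles the decoys of the next, so the next can use twice as many.

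The wiring of a stage comes from Behrend's progression-free sets [7] and the induced matchings that Ruzsa and Szemerédi derived from them [8]. Such graphs have been used to schedule shared channels [9], and to hide a matching from a streaming algorithm [10]. We borrow the hiding idea. The decoys and the nested amplification are what we add.

Section II gives the model and Section III the upper bounds. Section IV constructs the hard networks and inputs. Sections V and VI prove the lower bounds for out-degree $2$ and for larger out-degree. Section VII concludes.

## II. System Model and Objectives

Let $G=(V,E)$ be a DAG with $n$ nodes and $m$ edges. Node $v$ has out-degree $\deg(v)\le\Delta$. The source $s$ has no incoming edge and the destination $d$ has no outgoing edge. The message has $B$ nats.

As in [1], links are orthogonal, nodes are full-duplex, batteries and buffers are unlimited, and data is a fluid. Power $P$ on an edge supports the rate
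$$r(P)=\ln(1+P)\le P .$$
We write $\log$ for $\log_2$.

An input $\sigma$ lists the energy arrivals, finitely many in each bounded interval. Let $A_v(t)$ be the energy harvested by $v$ in $[0,t]$. A *schedule* assigns a power $P_e(t)\ge0$ to each edge. It is *$K$-feasible* if
$$\sum_{e\in\mathrm{out}(v)}\int_0^tP_e\le K A_v(t)\qquad\text{for all }v,t .$$
A flow supported by the schedule consists of rates $0\le x_e(t)\le r(P_e(t))$ whose integrals $X_e(t)=\int_0^tx_e$ satisfy
$$\sum_{e\in\mathrm{out}(v)}X_e(t)\le\sum_{e\in\mathrm{in}(v)}X_e(t)\qquad\text{for all }t\text{ and all }v\ne s,d. \tag{1}$$
The schedule *delivers* $B$ by time $T$ if some supported flow has $\sum_{e\in\mathrm{in}(d)}X_e(T)\ge B$. Its completion time is the infimum of such $T$. Let $T_{\rm off}(\sigma)$ be the infimum of the completion times of $1$-feasible schedules. We consider only inputs with $T_{\rm off}(\sigma)<\infty$.

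Thus an algorithm chooses only the powers, and is credited with the best routing in hindsight. This convention strengthens our lower bounds. It is also the natural one without feedback: in packet networks, the hindsight flow bounds every protocol, and random linear network coding attains it with high probability [11, Lemma IV.1 and Theorem IV.7]. Our theorems concern the fluid model and do not use this result.

**Definition 1.** An algorithm is *feedback-free* if the powers of each node $v$ at time $t$ are a measurable function of $t$, $G$, $B$, a random seed shared by all nodes, and the arrivals during $[0,t]$ at $v$ and its ancestors. It has *energy factor* $K$ if its schedule is $K$-feasible for every input and seed.

Upstream information is free and instantaneous here. The definition therefore covers every protocol whose control messages follow the edges of $G$.

Let $T_{\mathcal A}(\sigma)$ be the completion time of algorithm $\mathcal A$. Its competitive ratio, and its competitive ratio for *horizon* $H$, are
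$$\mu_{\mathcal A}=\sup_\sigma\frac{\mathbb E\,T_{\mathcal A}(\sigma)}{T_{\rm off}(\sigma)},\qquad \mu_{\mathcal A}(H)=\sup_{\sigma:\;T_{\rm off}(\sigma)<HB}\frac{\mathbb E\,T_{\mathcal A}(\sigma)}{T_{\rm off}(\sigma)},$$
where the expectation is over the seed. Our objective is to find the least energy factor that keeps these ratios bounded.

## III. Online Algorithm and Competitive Ratio

Fix $\delta\in(0,1]$ and $H\ge1$. Put $\theta=1-\delta/4$ and $R=12nH/\delta$. We use two rules.

> **Algorithm LOCAL($H$).** At time $t>0$, node $v$ uses power $(1+3A_v(t)/t)^\theta-1$ on each outgoing edge if $t\le RA_v(t)$. Otherwise it is silent.

> **Algorithm FLOOD.** Node $v$ waits until it holds the whole message and $A_v(t)\ge B\deg(v)/m$. It then sends the message once on every outgoing edge, with power $2$ for $B$ units of time. Initially only $s$ holds the message.

Both rules are feedback-free. In FLOOD the transmission succeeds because $r(2)\ge1$.

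**Theorem 1.** *On every DAG, the following hold.*

*(a) LOCAL($H$) has energy factor $3\Delta\big(4/\delta+\ln(4nH/\delta)\big)$ and satisfies $\mu(H)\le2+\delta$.*

*(b) The algorithm that adds the powers of LOCAL($n$) and FLOOD has energy factor $2m+3\Delta\big(4/\delta+\ln(4n^2/\delta)\big)$ and satisfies $\mu\le2+\delta$.*

*Proof.* Part (a) is Lemma 2. For (b), the energy factors of Lemmas 2 and 3 add, and extra power never delays completion. If $T_{\rm off}<nB$, apply Lemma 2. Otherwise Lemma 3 gives completion time at most $T_{\rm off}+nB\le2T_{\rm off}$. ∎

The first lemma is a form of the averaging argument in [1, Lemma 1].

**Lemma 1.** *If $T>T_{\rm off}$, there is a sum $f$ of static $s$–$d$ path flows, of total value $B$, such that for every node $u$,*
$$f_e\le T\,r(A_u(T)/T)\ \text{ for all }e\in\mathrm{out}(u),\qquad \sum_{e\in\mathrm{out}(u)}f_e\le A_u(T).$$

*Proof.* Take a $1$-feasible schedule and a flow that delivers $B$ by time $T$. The numbers $X_e(T)$ satisfy the first bound by Jensen's inequality, and the second because $r(P)\le P$. By (1), we can repeatedly trace a path of positive flow backwards from $d$ to $s$ and subtract it, until value $B$ has been extracted. ∎

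**Lemma 2.** *LOCAL($H$) has the energy factor stated in Theorem 1(a). If $T_{\rm off}<HB$, its completion time is at most $(2+\delta)T_{\rm off}$.*

*Proof.* Fix $v$ and $t$, and put $a=3A_v(t)$. At a time $\tau\le t$, the power on an outgoing edge of $v$ is at most
$$(1+a/\tau)^\theta-1\le\min\{(a/\tau)^\theta,\ a/\tau\},$$
and it is zero for $\tau>Ra/3$. The energy used on the edge is therefore at most
$$\frac a{1-\theta}+a\ln\frac R3=3A_v(t)\Big(\frac4\delta+\ln\frac{4nH}\delta\Big).$$

Now let $T_{\rm off}<T<HB$, and take $f$ from Lemma 1. Delete every path that leaves a node $u$ with $A_u(T)<3T/R$. This removes value at most $3nT/R\le\delta B/4$, so the remaining flow $f'$ has value at least $\theta B$.

If $f'_e>0$ and $e\in\mathrm{out}(u)$, then $u$ transmits throughout $[T,3T]$. Its rate on $e$ is
$$\theta\,r(3A_u(t)/t)\ge\theta\,r(A_u(T)/T)\ge\theta f'_e/T .$$
Sending at the rates $\theta f'/T$ during $[T,(2+\delta)T]$ delivers at least $(1+\delta)\theta^2B\ge B$. Let $T\downarrow T_{\rm off}$. ∎

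**Lemma 3.** *FLOOD has energy factor $2m$ and completion time at most $T_{\rm off}+nB$.*

*Proof.* A node that starts at time $t$ spends $2B\deg(v)\le2mA_v(t)$.

Let $T>T_{\rm off}$ and take $f$ from Lemma 1. The nodes with $A_v(T)<B\deg(v)/m$ have total outflow less than $B$. Hence some $s$–$d$ path contains none of them. By induction, the node $i$ hops along this path holds the message by time $T+iB$. Let $T\downarrow T_{\rm off}$. ∎

**Remark 1.** Let $t^*$ be the first time at which the static network with capacity $t\,r(A_u(t)/t)$ on each edge out of $u$ has max-flow at least $B$. By Lemma 1, $t^*\le T_{\rm off}$. Suppose a controller broadcasts one signal at time $t^*$. Each node $u$ can then use power $A_u(t^*)/t^*$ on all its outgoing edges during $[t^*,2t^*]$. This variant of the algorithm of [1] has ratio $2$ and energy factor $\Delta$. The additional cost in our lower bounds thus comes entirely from not knowing when to transmit.

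## IV. Lower Bound Construction

Fix an integer $k\ge1$. We use the following notation.

| Symbol | Meaning |
|---|---|
| $C,\ W,\ M$ | $C=2^k$, $\ W=C^k=2^{k^2}$, $\ M=kC^2$ |
| $Q$ | $\{0,\dots,C-1\}^k$, a set of $W$ integer vectors |
| $\Gamma$ | the group $\mathbb Z_{2C}^k\times\mathbb Z_M$, of order $k8^kW$ |
| $\varphi$ | the map $Q\to\Gamma$ given by $\varphi(y)=(y,\sum_iy_i^2)$ |
| $\pi$ | the map $\Gamma\to\mathbb Z_C^k$ that reduces the first $k$ coordinates modulo $C$ and drops the last |
| $S$ | the subset $\{0,1\}^k\times\mathbb Z_M$ of $\Gamma$ |

**Lemma 4.**

*(i) For each $z\in\Gamma$, the maps $y\mapsto\pi(z+\varphi(y))$ and $y\mapsto\pi(z-\varphi(y))$ are bijections $Q\to\mathbb Z_C^k$.*

*(ii) If $\varphi(y)+\varphi(y')=2\varphi(p)$ with $y,y',p\in Q$, then $y=y'=p$.*

*(iii) The $W$ sets $S+2\varphi(y)$, $y\in Q$, partition $\Gamma$. Also $|\pi(b+S)|=2^k$ for every $b\in\Gamma$.*

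*Proof.* Part (i) is immediate.

Part (ii) is Behrend's argument. Each integer $y_i+y'_i-2p_i$ is divisible by $2C$ and has absolute value less than $2C$. Hence $y+y'=2p$ over the integers. It follows that
$$\|y\|^2+\|y'\|^2-2\|p\|^2=\tfrac12\|y-y'\|^2 .$$
This number lies in $[0,M)$ and is divisible by $M$, so $y=y'=p$.

For (iii), every residue modulo $2C$ is uniquely of the form $\epsilon+2a$ with $\epsilon\in\{0,1\}$ and $0\le a<C$. Finally, $\pi(b+S)=\pi(b)+\{0,1\}^k$. ∎

### A. The network

The network has stages $0,\dots,D$ and layers of *ports* numbered $0,\dots,D+1$. Each layer of ports is a copy of $\mathbb Z_C^k$. The source has an edge to every port of layer $0$, and every port of layer $D+1$ has an edge to $d$.

Stage $\ell$ lies between port layers $\ell$ and $\ell+1$. It consists of a layer of *gates*, mixing layers $0,\dots,k$, and a layer of *relays*. Each of these layers is a copy of $\Gamma$. For every $x\in\Gamma$ there are the following edges:

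1. from port $\pi(x)$ of layer $\ell$ to gate $x$, and from gate $x$ to node $x$ of mixing layer $0$;
2. from node $x$ of mixing layer $i-1$ to node $x+2\varphi(a\mathbf e_i)$ of mixing layer $i$, for $1\le i\le k$ and $0\le a<C$, where $\mathbf e_i$ is the $i$th unit vector;
3. from node $x$ of mixing layer $k$ to relay $x$, and from relay $x$ to port $\pi(x)$ of layer $\ell+1$.

Since $\varphi(y)=\sum_i\varphi(y_i\mathbf e_i)$, within one stage
$$\text{gate }x\text{ is an ancestor of relay }u\iff x=u-2\varphi(y)\text{ for some }y\in Q. \tag{2}$$

Finally, replace the outgoing edges of each node of out-degree greater than $2$ by a binary out-tree. This preserves reachability among the original nodes. Gates and relays have out-degree $1$ and are unaffected. All nodes other than gates and relays are called *plain*. The resulting DAG has out-degree at most $2$, and its number of nodes is
$$O\big((D+1)kC|\Gamma|\big)=(D+1)\,2^{k^2+O(k)}. \tag{3}$$
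The message size is $B=W/2$.

### B. The random input

Fix $\rho>4$ and positive integers $L_0=1,L_1,\dots,L_D$. Put $N=\prod_\ell L_\ell$. The *slots* are the intervals $[W\rho^i,W\rho^{i+1})$ for $0\le i<N$. Let $I_{-1}$ be their union.

For each stage $\ell$, choose $J_\ell\in\{1,\dots,L_\ell\}$ and $z_\ell,b_{\ell,1},\dots,b_{\ell,L_\ell}\in\Gamma$. All choices are uniform, and independent of one another and of the seed.

For $\ell=0,\dots,D$ in turn, split $I_{\ell-1}$ into $L_\ell$ *phases*, each made of the same number of consecutive slots. Let $I_\ell$ be phase number $J_\ell$, and let $a_\ell$ be its left endpoint. The intervals $I_\ell$ are nested, and $I_D=[a_D,\rho a_D)$ is a single slot.

The energy arrivals are as follows, and there are no others.

- At time $0$, each plain node receives $W$.
- At time $0$, each relay $z_\ell+\varphi(y)$ of stage $\ell$, for $y\in Q$, receives $1$. These relays are *live*.
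- At the start of each phase $j<J_\ell$ of stage $\ell$, each gate of that stage in $b_{\ell,j}+S$ receives $W$. These arrivals are the *decoys*.
- At time $a_\ell$, each gate $z_\ell-\varphi(y)$ of stage $\ell$, for $y\in Q$, receives $W$.

A gate may receive energy more than once. Stage $0$ has no decoys.

**Lemma 5.** *Every such input has $T_{\rm off}\le2a_D<\rho^NB$.*

*Proof.* In stage $\ell$, join port $\pi(z_\ell-\varphi(y))$ to port $\pi(z_\ell+\varphi(y))$ of the next layer, through gate $z_\ell-\varphi(y)$ and relay $z_\ell+\varphi(y)$. This is possible by (2). By Lemma 4(i), these pieces concatenate into $W$ paths from $s$ to $d$. Each live relay lies on exactly one of them.

Send at rate $1/(2W)$ along each path during $[a_D,a_D+W]$. This delivers $B$. An edge that lies on $j\le W$ paths needs power $\exp(j/2W)-1\le j/W$, and hence energy at most $j$. So a live relay spends at most $1$, and any other node on the paths spends at most $W$. This energy has arrived by time $a_D$.

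Finally, $W\le a_D\le W\rho^{N-1}$ and $\rho>4$. ∎

## V. Lower Bound for Out-Degree 2

Define
$$\Phi=\frac W{L_D}+2^k\sum_{\ell=1}^D\frac{L_\ell}{L_{\ell-1}} .$$
Lemma 8 below shows that every feedback-free algorithm $\mathcal A$ with energy factor $K$ satisfies
$$K\Phi\le W/4\quad\Longrightarrow\quad\mu_{\mathcal A}(\rho^N)\ge\rho/4 . \tag{4}$$
We apply this first with two stages, and then with many.

**Theorem 2.** *For every $K\ge1$ there are a DAG of out-degree $2$, with $K^{2+o(1)}$ nodes as $K\to\infty$, and a message size such that every feedback-free algorithm with energy factor $K$ has*
$$\mu(H)\ge\tfrac14H^{1/\lceil8K\rceil}\qquad\text{for all }H>4^{\lceil8K\rceil}.$$

*Proof.* Take $D=1$ and $L_1=L=\lceil8K\rceil$. Let $k$ be the least positive integer with $2^{k^2-k}\ge L^2$. Then $\Phi=W/L+2^kL\le2W/L$, so $K\Phi\le W/4$. Apply (4) with $\rho=H^{1/L}$. By (3) and the minimality of $k$, the network has $L^22^{O(\sqrt{\log L})}$ nodes. ∎

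In particular, let $H$ be large and $\log^3H\le n\le H$. With $K=\frac19\log_{12}H$, the network has at most $n$ nodes and forces $\mu(H)>3$. Together with Theorem 1(a), this shows that for fixed $\delta\in(0,1]$ and out-degree $2$, the least factor that guarantees $\mu(H)\le2+\delta$ in this range is $\Theta(\log H)$.

**Theorem 3.** *There is an absolute constant $c$ with the following property. For every sufficiently large $n$, there are a DAG with at most $n$ nodes and out-degree $2$, and a message size, such that every feedback-free algorithm with energy factor $K\le n\,2^{-c\sqrt{\log n}}$ has $\mu=\infty$.*

*Proof.* Take $D=k^2$ and $L_\ell=2^\ell$. Then $L_D=W$ and $\Phi=1+k^22^{k+1}$.

By (3), the network has at most $2^{k^2+c_1k}$ nodes for an absolute constant $c_1$. Choose the largest $k$ for which this bound is at most $n$. Then $k\le\sqrt{\log n}$ and $W\ge n2^{-O(k)}$. Hence $W/(4\Phi)\ge n2^{-c\sqrt{\log n}}$ for a suitable $c$.

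Neither the network nor $B$ depends on $\rho$. So (4) gives $\mu\ge\rho/4$ for every $\rho>4$. ∎

It remains to prove (4). Fix a feedback-free algorithm with energy factor $K$. By Lemma 4(i), each port $w$ of layer $\ell+1$ is fed by exactly one live relay of stage $\ell$. Let $Y_\ell(w)$ be the energy that this relay spends during $I_\ell$.

**Lemma 6.** *The variables $Y_\ell(w)$ depend only on the seed and on the random choices of stages $0,\dots,\ell$. Moreover,*
$$\mathbb E\sum_wY_\ell(w)\le\frac{KW}{L_\ell}.$$

*Proof.* The interval $I_\ell$, the live relays of stage $\ell$, and the arrivals at their ancestors are all determined by the choices of stages $0,\dots,\ell$. This gives the first claim.

For the second, fix the seed and the choices of all earlier stages. This fixes the phases of stage $\ell$. Drop the index $\ell$ from $z,b,J,L$. Fix a relay $u$ of this stage, and condition on its being live. Then $z=u-\varphi(y)$, where $y$ is uniform on $Q$ and independent of $J,b_1,\dots,b_L$.

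The only arrivals visible to $u$ that are not yet fixed are those at the gates $u-2\varphi(p)$, $p\in Q$, of its own stage. We claim that exactly one of these gates receives energy at the start of each phase $j\le J$. Denote its index by $p_j$.

- For $j<J$, gate $u-2\varphi(p)$ receives energy exactly when $u-b_j\in S+2\varphi(p)$. By Lemma 4(iii), this holds for exactly one $p$, which is uniform on $Q$.
- For $j=J$, it receives energy exactly when $u-2\varphi(p)=z-\varphi(y')$ for some $y'\in Q$. This says $\varphi(y)+\varphi(y')=2\varphi(p)$. By Lemma 4(ii), it holds precisely for $p=y$.

Thus, given $J=j$, the indices $p_1,\dots,p_j$ are independent and uniform on $Q$. All these arrivals have the same size.

By Definition 1, whenever $J\ge j$, the energy spent by $u$ in phase $j$ is a function $g_j(p_1,\dots,p_j)$ that does not otherwise depend on $J$. Every sequence in $Q^L$ occurs for some input with $J=L$. Since $u$ harvests one unit in total,
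$$\sum_{j=1}^Lg_j(p_1,\dots,p_j)\le K\qquad\text{for all }(p_1,\dots,p_L)\in Q^L .$$
The expected energy spent by $u$ in phase $J$ is therefore
$$\frac1L\sum_{j=1}^L\mathbb E\,g_j(p_1,\dots,p_j)\le\frac KL,$$
where the $p_i$ are independent and uniform. Multiply by $\Pr[u\text{ is live}]$ and sum over $u$. These probabilities sum to $W$. ∎

The next lemma is a version of the standard cut bound for flows over time.

**Lemma 7.** *Give each edge a release time $\omega_e\in[0,T]$. Let $\tau_v$ be the minimum, over all $s$–$v$ paths, of the largest release time on the path. Set $\tau_s=0$, and $\tau_v=T$ if there is no such path. If $\tau_d=T$, then the amount delivered by time $T$ is at most*
$$\sum_{e=(u,v):\ \tau_u<\omega_e}\ \int_{\tau_u}^{\omega_e}P_e(t)\,dt .$$

*Proof.* Apply (1) at each node $v\ne s,d$ at time $\tau_v$, and add the inequalities. Since $\tau_s=0$ and $\tau_d=T$, this gives
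$$\sum_{e\in\mathrm{in}(d)}X_e(T)\le\sum_{e=(u,v)}\big(X_e(\tau_v)-X_e(\tau_u)\big).$$
Now use $\tau_v\le\max\{\tau_u,\omega_e\}$ and $0\le x_e\le P_e$. ∎

**Lemma 8.** *Implication (4) holds.*

*Proof.* Put $T=\rho a_D$. For $1\le\ell\le D$, *mark* port $w$ of layer $\ell$ if $w\in\pi(b_{\ell,j}+S)$ for some $j\le L_\ell$. Also mark every port of layer $D+1$. Assign release times as follows.

- The edge out of a gate is released at the gate's first arrival, or at $T$ if it has none.
- The edge out of a relay is released at $T$ if the relay is not live, or if it feeds a marked port.
- Every other edge is released at $0$.

Every path from $s$ to a marked port contains an edge released at $T$. In particular, $\tau_d=T$.

We claim that $\tau_u\ge a_\ell$ for every relay $u$ of stage $\ell$. A path from $s$ to $u$ leaves some gate $x$ of that stage. If the edge out of $x$ is released before $a_\ell$, then $x$ received a decoy. In that case $\ell\ge1$, and the path came through the marked port $\pi(x)$. Either way, the path contains an edge released no earlier than $a_\ell$.

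Now apply Lemma 7. Gates spend nothing before their first arrival, and relays that are not live spend nothing at all. So only the live relays that feed marked ports contribute. Since $[a_\ell,T)\subseteq I_\ell$, the amount delivered by time $T$ is at most
$$Z=\sum_wY_D(w)+\sum_{\ell=1}^D\ \sum_{w\text{ marked in layer }\ell}Y_{\ell-1}(w).$$

Let $1\le\ell\le D$. By Lemma 4(iii) and the uniformity of the $b_{\ell,j}$, a given port of layer $\ell$ is marked with probability at most $2^kL_\ell/W$. The marks of layer $\ell$ depend only on the $b_{\ell,j}$. By Lemma 6, they are independent of the variables $Y_{\ell-1}(w)$. Hence
$$\mathbb EZ\le\frac{KW}{L_D}+\sum_{\ell=1}^D\frac{2^kL_\ell}W\cdot\frac{KW}{L_{\ell-1}}=K\Phi . \tag{5}$$

Suppose $K\Phi\le W/4=B/2$. By Markov's inequality, $Z<B$ with probability at least $1/2$. On that event, Lemma 5 gives
$$T_{\mathcal A}\ge\rho a_D\ge\rho\,T_{\rm off}/2 .$$
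So the mean of $T_{\mathcal A}/T_{\rm off}$, over the seed and the input, is at least $\rho/4$. One of the finitely many inputs therefore has $\mathbb E\,T_{\mathcal A}(\sigma)\ge\rho\,T_{\rm off}(\sigma)/4$. By Lemma 5, this input has $T_{\rm off}(\sigma)<\rho^NB$. ∎

**Remark 2.** Knowing the harvests of nearby nodes does not remove the obstacle. Suppose each node also sees the arrivals at all nodes within undirected distance $\lambda$ of itself or of an ancestor. Replace every edge by a path of $\lambda+1$ edges through new plain nodes. A relay then sees no gate or relay that it did not see before. The proofs are unchanged, with each release time placed on the first edge of its path. The number of nodes grows by a factor of at most $2\lambda+1$.

## VI. Networks with Out-Degree $\Delta>2$

So far a relay does not know when to transmit. We now also hide the edge on which it should transmit, and show that the two losses multiply.

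**Theorem 4.** *There is an absolute constant $c$ with the following property. For every sufficiently large $n$ and every $2\le\Delta\le n$, there are a DAG with at most $n$ nodes and out-degree at most $\Delta$, and a message size, such that every feedback-free algorithm with energy factor $K\le\Delta n\,2^{-c\sqrt{\log n}}$ has $\mu=\infty$.*

*Proof.* Choose $D$, $L_\ell$ and $k$ as in Theorem 3, with $c_1$ enlarged to cover the networks of Lemma 9 below. Let $h$ be the largest integer in $\{0,\dots,k\}$ with $C^h\le\Delta$. Then
$$C^h\ge\min\{\Delta/C,\ W\}\ge\Delta2^{-O(k)}.$$
Apply Lemma 8 if $h=0$, and Lemma 9 otherwise, for every $\rho>4$. We get $\mu=\infty$ whenever $K\le C^hW/(4\Phi)$. This threshold is at least $\Delta n2^{-O(\sqrt{\log n})}$. ∎

Fix $1\le h\le k$. Let $Q_h$ consist of the vectors of $Q$ that vanish after coordinate $h$. For $y\in Q$, let $\bar y\in Q_h$ agree with $y$ in the first $h$ coordinates. Put
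$$\psi(y)=\varphi(y)-2\varphi(\bar y)=\varphi(y-\bar y)-\varphi(\bar y).$$
The map $y\mapsto\pi(\psi(y))$ negates the first $h$ coordinates modulo $C$, so it is a bijection $Q\to\mathbb Z_C^k$.

Modify each stage as follows. The relays are now the pairs $(u,v)\in\Gamma^2$ with $\pi(u)=\pi(v)$. They are followed by a layer of *exits*, which is a copy of $\Gamma$. The edges in item 3 of Section IV-A are replaced by edges

- from node $u$ of mixing layer $k$ to each relay $(u,v)$;
- from relay $(u,v)$ to exit $v+2\varphi(p)$, for each $p\in Q_h$;
- from exit $x$ to port $\pi(x)$ of the next layer.

Binary out-trees are inserted as before, except at relays. Exits are not plain.

For the input, choose a further independent uniform $z'_\ell\in\Gamma$ in each stage. The exits in $z'_\ell+\varphi(Q)$ are live and receive $W$ at time $0$. Relay $(u,v)$ is live if $u\in z_\ell+\varphi(Q)$ and $v\in z'_\ell+\psi(Q)$, and it then receives $1$ at time $0$. Other exits and relays receive nothing. Gates and plain nodes are treated as before.

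**Lemma 9.** *The modified network has $(D+1)2^{k^2+O(k)}$ nodes and out-degree at most $C^h$. On it, every feedback-free algorithm with energy factor $K\le C^hW/(4\Phi)$ has $\mu(\rho^N)\ge\rho/4$.*

*Proof.* A stage has $|\Gamma|^2/W=k^264^kW$ relays. It also has $2^{k^2+O(k)}$ edges that do not leave a relay. This gives the node count. We now check the three steps of the earlier argument, omitting the stage index from $z$ and $z'$.

*Offline schedule.* By Lemma 4(i) and the bijection above, there are exactly $W$ live relays in a stage. Each $u\in z+\varphi(Q)$ occurs in exactly one of them, and so does each $v\in z'+\psi(Q)$.

Consider the live relay with $v=z'+\psi(y)$. Its edge with index $p$ enters the live exit $z'+\varphi(q)$ exactly when $\psi(y)+2\varphi(p)=\varphi(q)$. Coordinates $h+1,\dots,k$ of this equation give $y-\bar y=q-\bar q$. Cancelling $\varphi(y-\bar y)$ leaves
$$\varphi(\bar y)+\varphi(\bar q)=2\varphi(p).$$
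By Lemma 4(ii), the only solution is $p=\bar y$ and $q=y$.

So each live relay has exactly one edge to a live exit. Call this its *useful* edge. The useful edges match the live relays with the live exits, and the live exits feed distinct ports. The proof of Lemma 5 now applies, with the paths following the useful edges.

*Energy on useful edges.* Let $Y_\ell(w)$ be the energy spent during $I_\ell$ on the useful edge whose exit feeds port $w$ of layer $\ell+1$. It depends only on the seed and on the choices of stages $0,\dots,\ell$.

Fix the seed and the earlier stages, and condition on $(u,v)$ being live. This imposes separate conditions on $z$ and on $z'$. As in Lemma 6, the relay spends at most $K/L_\ell$ during $I_\ell$ in expectation, summed over all its edges.

Under this conditioning, its powers do not depend on $z'$, since no exit or other relay of its stage is its ancestor. On the other hand, $z'=v-\psi(y)$ with $y$ uniform on $Q$ and independent of the other choices. The index $\bar y$ of the useful edge is thus uniform on $Q_h$, and independent of the relay's powers and of $I_\ell$. Summing over relays gives
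$$\mathbb E\sum_wY_\ell(w)\le\frac{KW}{C^hL_\ell}.$$

*The cut.* Mark ports, and release the edges out of gates, as in Lemma 8. Release at time $T$ every edge out of a relay or exit that is not live. Also release at $T$ every useful edge whose exit feeds a marked port. Release all other edges at $0$.

A path from $s$ to a marked port passes through a relay and an exit of the preceding stage. Either one of these is not live, or the edge between them is useful. So the path contains an edge released at $T$, as before.

The rest of the proof of Lemma 8 is unchanged, except that (5) becomes $\mathbb EZ\le K\Phi/C^h$. ∎

## VII. Conclusions

The ratio $2+\delta$ of Vaze and Pillai depends on information that the links of a DAG cannot supply. Without it, a finite competitive ratio on all DAGs with $n$ nodes and out-degree $\Delta\ge2$ requires an energy factor of $\Delta n/2^{O(\sqrt{\log n})}$. A factor of $O(\Delta n)$ recovers the ratio $2+\delta$ for fixed $\delta$. In the worst case, the energy cost of flooding can therefore be reduced by at most a subpolynomial factor.

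Two gaps remain. We do not know whether the factor $2^{O(\sqrt{\log n})}$ can be removed. Also, for out-degree $2$ and $H\ge n$, Theorem 2 matches the $O(\log H)$ upper bound only while $\log H\le n^{1/2-o(1)}$, whereas the inputs of Theorem 3 have $\log H$ superpolynomial in $n$. The optimal factor for the horizons in between is open.
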